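# One minimization suffices: A short proof of the linear toll bound for acyclic flows in single source networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a single source network with continuous, nondecreasing latencies and a continuum of selfish users whose valuations of time are at most $\alpha(1)$. Fleischer proved that tolls of at most $1+\alpha(1)L$ make any prescribed acyclic flow a Nash flow, where $L$ is the largest latency of a fully loaded path. In particular, such tolls induce a flow of minimum average latency.

We give a one-page proof. Route the users in any way that produces the prescribed flow, and choose tolls that minimize their total regret. A single inequality shows that the minimum is attained, bounds the tolls, and prices the unused edges. The proof invokes no fixed point or duality theorem, and it treats discrete and continuous distributions of valuations together. It gives the bound $\alpha(1)L$, and a user with valuation $\alpha(a)$ pays at most $\alpha(a)L$ in total.

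*Keywords:* Selfish routing; Tolls; Heterogeneous users; Nash flow

## 1. Introduction

The time needed to cross an edge of a congested network, its *latency*, is a nondecreasing function $l_e$ of the traffic on that edge. A planner who sends one unit of traffic from a source $s$ would like a *system optimal flow*, one that minimizes the average latency $\sum_e l_e(f_e)f_e$. Users who choose their own routes settle instead into a *Nash flow*, in which nobody gains by changing paths [15]. When all users are alike, marginal cost tolls reconcile the two [3,13].

Users generally differ in what they will pay to save time. Index them by $a\in[0,1]$, and let user $a$ minimize $\alpha(a)$ times her latency plus her toll, where $\alpha$ is nondecreasing. Everyone must be charged the same toll on a given edge. Cole, Dodis and Roughgarden [4] showed that, with one source and one sink, such tolls can still induce a system optimal flow. Fleischer [5, Theorem 2] replaced their bound on the tolls, which is cubic in the number of nodes, by the linear bound $1+\alpha(1)L$, where $L=\max_P\sum_{e\in P}l_e(1)$. Her proof needs the existence of Nash flows, their continuous dependence on the tolls, Brouwer's theorem, and a rerouting argument that excludes unwanted fixed points.

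The shortest earlier route to this theorem that we know of is pointed out in [5, Section 3.2]. It takes the existence of tolls from elsewhere and then adjusts them until some path is free of tolls, which forces the bound. For finitely many classes of users, existence follows from linear programming duality, even with many commodities [6,11,16]. A general $\alpha$ needs a further argument. Fleischer, Jain and Mahdian [6] deduce it from the finite case, using an exponential bound on tolls that does not depend on the number of classes. Marcotte and Zhu [12] treat continuously distributed valuations through a finite-dimensional reformulation.

We show that *the toll-free path also gives existence*. It makes an explicit function of the tolls attain its minimum, and one directional derivative shows that the minimizer induces the prescribed acyclic flow. No separate existence theorem is needed, and there is no primal program, reformulation, or approximation of $\alpha$. The outside facts we use are flow decomposition, the extreme value theorem, and bounded convergence. For finitely many classes, with linear programming duality taken for granted, the earlier route is comparably short. The saving is for the theorem as stated, with arbitrary nondecreasing $\alpha$.

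The ingredients are known, and our contribution is the way they are combined.

- The toll-free path is from [4,5], and its use to bound payments is from [5]. We obtain it by the usual passage to reduced costs [1]. Fotakis and Spirakis [8] prove a longest-path bound on payments for identical atomic users, and [7] treats heterogeneous atomic users with a single source.
- Up to sign and a constant, the function we minimize is the Lagrangian dual of the problem of assigning users to paths. Harks [9] develops this view of pricing in general. A function of the same kind is standard in semi-discrete optimal transport [2], a theory applied to congestion games in [14].
- We resolve ties with a nearest point. This is the classical construction of the steepest descent direction of a nonsmooth convex function [10], and we write it out in full.

## 2. Preliminaries

Let $G=(V,E)$ be a finite directed graph with source $s$. Parallel edges are allowed, and paths are simple. Each edge has a continuous, nondecreasing latency function $l_e:[0,\infty)\to[0,\infty)$. For a vector $z$ indexed by edges and a path $P$, write $z_P=\sum_{e\in P}z_e$.

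The users form the interval $[0,1]$, with Lebesgue measure $\mu$. Their valuations of time are given by a nondecreasing function $\alpha:[0,1]\to(0,\infty)$. User $a$ travels from $s$ to a sink $t(a)\ne s$, and the users of each sink form a measurable set of positive measure. The basic model of [5] is the case of a single sink. Any measurable set $A$ of users can be split into finitely many measurable parts in any proportions, because $u\mapsto\mu(A\cap[0,u])$ is continuous.

A *routing* is a measurable map $\gamma$ that gives each user $a$ an $s$–$t(a)$ path. Its *flow* is the vector $x$ with $x_e=\mu\{a:e\in\gamma(a)\}$. Summing edge by edge gives

$$\int_0^1 z_{\gamma(a)}\,da=z\cdot x\qquad\text{for every vector } z. \tag{1}$$

Given tolls $\tau\ge0$, a routing $\gamma$ with flow $x$ is *Nash* if, for every user $a$, the path $\gamma(a)$ minimizes $\sum_{e\in P}\bigl(\alpha(a)l_e(x_e)+\tau_e\bigr)$ over all $s$–$t(a)$ paths $P$ in $G$. We then call $x$ a *Nash flow* and say that $\tau$ *induces* it.

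A vector $f\ge0$ is a *feasible flow* if its net inflow at each node $v\neq s$ is $\mu\{a:t(a)=v\}$. It is *acyclic* if its support $H=\{e:f_e>0\}$ contains no directed cycle. Removing flow from a cycle never increases the average latency, so, as in [5], the system optimal flow is taken to be acyclic.

By flow decomposition [1], an acyclic feasible flow is a sum of flows on paths from $s$ to the sinks, with each sink receiving its demand. Splitting the users accordingly shows that $f$ is the flow of a routing all of whose paths lie in $H$. In particular, $f_e\le1$ for all $e$, and every node of $H$ can be reached from $s$ in $H$.

For a fixed acyclic feasible flow $f$, let $\mathcal P_a$ be the set of $s$–$t(a)$ paths in $H$, and put

$$\lambda_e=l_e(f_e),\qquad \Lambda=\max_a\,\max_{P\in\mathcal P_a}\lambda_P .$$

Let $L$ be the maximum of $\sum_{e\in P}l_e(1)$ over all paths $P$ in $G$ from $s$ to a sink. Then $\Lambda\le L$.

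## 3. Tolls of least regret are linear and induce the flow

**Theorem 1.** *Let $f$ be an acyclic feasible flow in a single source network. There are tolls with $0\le\tau_e\le\alpha(1)\Lambda$ for all $e\in E$, and a Nash routing $\gamma$ for these tolls whose flow is $f$, such that every user $a$ pays*

$$\tau_{\gamma(a)}\le\alpha(a)\bigl(\Lambda-\lambda_{\gamma(a)}\bigr).$$

Since $\Lambda\le L$, taking $f$ to be system optimal gives Theorems 2 and 4 of [5].

*Intuition.* Fix any routing that produces $f$. A user's *regret* is what she would save by moving to a cheapest path. If the users cannot produce $f$ while all taking cheapest paths, then raising tolls on overloaded edges and lowering them on underloaded ones reduces the total regret. So at tolls of least regret they can produce $f$, though perhaps not by the routing we started with.

**Proof.** Until Step 3 we work only in $H$, and we allow tolls $\tau\in\mathbb R^H$ of either sign. Fix a routing $\rho$ in $H$ with flow $f$. Define the least cost for user $a$ and the total regret by

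$$c_a(\tau)=\min_{P\in\mathcal P_a}\bigl(\alpha(a)\lambda_P+\tau_P\bigr),\qquad R(\tau)=\int_0^1\bigl(\alpha(a)\lambda_{\rho(a)}+\tau_{\rho(a)}-c_a(\tau)\bigr)\,da .$$

We have $|c_a(\tau)-c_a(\tau')|\le\|\tau-\tau'\|_1$, so $R$ is continuous.

*Step 1. The regret has a minimum.* Call $\tau$ *reduced* if $\tau\ge0$ and $\min_{P\in\mathcal P_a}\tau_P=0$ for all $a$. Under reduced tolls every user has a toll-free path, so

$$c_a(\tau)\le\alpha(a)\Lambda. \tag{2}$$

Every $\tau\in\mathbb R^H$ has the same regret as some reduced vector. To see this, let $\pi_v$ be the least toll of an $s$–$v$ path in $H$, and put $\tau'_e=\tau_e+\pi_v-\pi_w$ for $e=(v,w)\in H$. Since $H$ is acyclic, an $s$–$v$ path followed by $e$ is an $s$–$w$ path, and so $\tau'_e\ge0$. The toll of every path in $\mathcal P_a$ changes by the same amount, $-\pi_{t(a)}$. Hence $\tau'$ is reduced, and no user's regret has changed.

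The reduced vectors form a nonempty closed set. On this set, (1) and (2) give $R(\tau)\ge\tau\cdot f-\alpha(1)\Lambda$. This tends to infinity with $\|\tau\|$, because $\tau\ge0$ and $f$ is positive on $H$. So $R$ attains a minimum on the reduced vectors, and by the previous paragraph this is its minimum on all of $\mathbb R^H$. Fix a reduced minimizer $\tau$.

*Step 2. Cheapest paths can carry $f$.* Call a routing *selfish* if every user $a$ takes a *cheapest* path, meaning one in $\mathcal P_a$ that attains $c_a(\tau)$. Group the users into finitely many measurable classes according to their sets of cheapest paths. Each class can be split among its cheapest paths in any proportions. So the set $X$ of flows of selfish routings is a linear image of a product of simplices, and is compact and convex.

Let $x$ be the point of $X$ nearest to $f$ in Euclidean distance, and put $d=x-f$. Moving from $x$ toward any $y\in X$ cannot decrease the distance to $f$, so $d\cdot(y-x)\ge0$. That is,

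$$d\cdot(y-f)\ge\|d\|^2\qquad\text{for all }y\in X. \tag{3}$$

For each class choose, among its cheapest paths, a path $P$ with the least value of $d_P$, and send the whole class along it. This is a selfish routing $\beta$, with some flow $y\in X$. For each fixed $a$, since $\mathcal P_a$ is finite,

$$\frac{c_a(\tau+\varepsilon d)-c_a(\tau)}{\varepsilon}=d_{\beta(a)}\qquad\text{for all sufficiently small }\varepsilon>0 .$$

For all $a$ and $\varepsilon>0$, the quotient has absolute value at most $\|d\|_1$. The minimality of $\tau$, bounded convergence, (1) and (3) now give, in that order,

$$0\le\lim_{\varepsilon\downarrow0}\frac{R(\tau+\varepsilon d)-R(\tau)}{\varepsilon}=\int_0^1\bigl(d_{\rho(a)}-d_{\beta(a)}\bigr)\,da=d\cdot(f-y)\le-\|d\|^2 .$$

Thus $d=0$, and $f=x$ is the flow of a selfish routing $\gamma$.

*Step 3. The other edges, and the bounds.* Give each edge outside $H$ the toll $\alpha(1)\Lambda$. A path through such an edge costs user $a$ at least $\alpha(1)\Lambda$, which is at least $c_a(\tau)$ by (2). The latencies under $\gamma$ are the numbers $\lambda_e$, so $\gamma$ is a Nash routing in $G$. By (2) again,

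$$\tau_{\gamma(a)}=c_a(\tau)-\alpha(a)\lambda_{\gamma(a)}\le\alpha(a)\bigl(\Lambda-\lambda_{\gamma(a)}\bigr).$$

Every edge $e\in H$ lies on some path $\gamma(a)$, and tolls are nonnegative, so $\tau_e\le\alpha(1)\Lambda$. □

**Remarks.** 1. Theorem 1 allows several sinks. Reversing all edges gives the same result for several sources and one sink.

2. The last line of the proof gives a separate bound for each edge of $H$, namely $\tau_e\le\Lambda\cdot\inf\{\alpha(a):e\in\gamma(a)\}$. Together with Remark 1, this covers the extensions listed after Theorem 2 in [5].

3. The proof does not use the product form of $\alpha(a)\lambda_P$. Suppose that at the flow $f$ user $a$ values path $P$ at a cost $w_a(P)$ plus its toll, where $w_a(P)$ is nonnegative, bounded, and measurable in $a$. Put $W(a)=\max_{P\in\mathcal P_a}w_a(P)$. Replace $\alpha(a)\lambda_P$, $\alpha(a)\Lambda$ and $\alpha(1)\Lambda$ throughout by $w_a(P)$, $W(a)$ and $\sup_aW(a)$. The theorem and its proof then hold as written. This includes users whose cost of delay is nonlinear.

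### 3.1. The bounds are tight for identical users

**Proposition 2.** *Suppose there is one sink and $\alpha$ is constant. Let $f$ be an acyclic feasible flow, and let $\gamma$ be a Nash routing with flow $f$ for some tolls $\tau\ge0$. Then every user $a$ pays at least $\alpha\cdot(\Lambda-\lambda_{\gamma(a)})$.*

**Proof.** Let $t$ be the sink, and let $\delta_v$ be the distance from $s$ to $v$ in $G$ under the lengths $\alpha\lambda_e+\tau_e$. Each edge $(v,w)\in H$ lies on a shortest $s$–$t$ path, so it has length $\delta_w-\delta_v$. Hence all $s$–$t$ paths in $H$ have length $\delta_t$. One of them has latency $\Lambda$, so $\alpha\lambda_{\gamma(a)}+\tau_{\gamma(a)}=\delta_t\ge\alpha\Lambda$. □

Apply this to the variant of Pigou's example in [5, Section 3.1], which has two parallel edges with latencies $L$ and $Lx^r$. The system optimal flow uses both edges and gives the second one latency $L/(r+1)$. The toll on that edge must therefore be at least $\alpha Lr/(r+1)$. Letting $r$ grow shows that the bound $\alpha(1)L$ cannot be multiplied by any constant smaller than 1.

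### 3.2. Other Nash flows under the same tolls

In [5] the Nash flow is treated as determined by the tolls. Whenever it is so determined, Theorem 1 says that it equals $f$. For completeness, we include the standard argument that shows how far uniqueness goes (compare [4]).

**Proposition 3.** *If $f$ and $g$ are Nash flows for the same tolls, then $l_e(f_e)=l_e(g_e)$ for every edge $e$. If all latency functions are strictly increasing, then $f=g$.*

**Proof.** Let $\gamma$ and $\gamma'$ be Nash routings with flows $f$ and $g$, and put $z_e=l_e(f_e)-l_e(g_e)$. User $a$ weakly prefers $\gamma(a)$ to $\gamma'(a)$ at $f$, and the reverse at $g$. When we add these two inequalities the tolls cancel, and dividing by $\alpha(a)$ leaves $z_{\gamma(a)}\le z_{\gamma'(a)}$. By (1),

$$\sum_e\bigl(l_e(f_e)-l_e(g_e)\bigr)(f_e-g_e)\le0 .$$

Every term is nonnegative, so every term is zero. Both statements follow. □

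Without strict monotonicity, there may be no tolls for which the optimum is the only Nash flow. Take $\alpha\equiv1$ and two parallel edges with latencies $1$ and $\max\{0,2x-1\}$. The unique system optimal flow puts $x=1/2$ on the second edge. Tolls that induce it satisfy $\tau_2=\tau_1+1$, and then every $x\le1/2$ gives a Nash flow. So in general, "induce" has to be read as in Section 2.

## 4. Conclusions

For an acyclic flow in a single source network, the existence of inducing tolls and their linear size both come from inequality (2): no user's cost need exceed that of a toll-free path. The network structure enters only through the reduction in Step 1, where a common source lets one set of node potentials give every user such a path. We make no claim about general multicommodity networks, for which see [6,11,12,16]. The algorithm for series parallel graphs in [5, Section 4] is a separate result and is not treated here.
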